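# A Short Proof of the Convergence Rate of the Majorization Method for Multidimensional Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract:** De Leeuw (1988) stated that if the majorization algorithm for metric scaling accumulates at a local minimum that is nondegenerate apart from rotations, then the ratio of successive step lengths tends to κ, the largest nontrivial eigenvalue of the derivative of the Guttman transform. We show that this fails for some starting configurations, and we give an elementary proof of the corrected theorem. Under the same hypothesis the configurations converge, and the ratio tends to an eigenvalue not exceeding κ. The limit equals κ for almost every start near the minimum. If all weights and dissimilarities between distinct objects are positive, the original statement holds for almost every start, near or far.

**Keywords:** Multidimensional scaling; Majorization; Guttman transform; Rate of convergence.

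## 1. Introduction

The main result of de Leeuw (1988), his Theorem 3, describes the speed of the majorization algorithm, now known as SMACOF. Write $\varepsilon_k$ for the length of step $k$. The theorem says that $\varepsilon_{k+1}/\varepsilon_k\to\kappa$ whenever the iterates accumulate at an isolated local minimum of level $\kappa$. These terms are defined in Section 3.

The original argument rotates each iterate to principal components and then invokes theorems of Ostrowski (1966) and Ortega and Rheinboldt (1970). De Leeuw (2024) found this unconvincing and supplied details. He assumes distinct singular values, differentiates the rotation to principal components, finds the eigenvectors of that derivative, and applies the same general theorems. His conclusions concern the rotated sequence and its root convergence factor, and he leaves open whether the ratio of step lengths converges.

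For an individual sequence, the general theorems only bound the rate from above. In fact the 1988 statement is false as written, as we show in Section 4, so some starts must be excluded. Theorem 1 gives what is true for every start: the iterates converge, and the ratio tends to an eigenvalue $\tau\le\kappa$. Theorem 2 shows that $\tau=\kappa$ for almost every start near the minimum, and for almost every start anywhere if the weights and dissimilarities are positive.

We neither modify the algorithm nor differentiate a normalization. The rotated sequence and the general theorems are replaced by one paragraph, the proof of Theorem 1(a). The ratio is then handled by the Cauchy-Schwarz inequality, which shows that it increases up to summable errors. The same inequality gives Theorem 2. No assumption on distinct singular values is needed, and no result of the two earlier papers is used without proof.

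The ingredients have precedents. Measuring the distance to a manifold of minima is standard under the Morse-Bott condition; see Rebjock and Boumal (2023). Our Lemma 1 is a perturbed form of the classical monotonicity of the Schwarz quotients in the power method. Related results are the convergence of Dirichlet quotients (Foias and Saut 1984) and the Perron-type theorem of Pituk (2002). Bégout, Bolte, Mariotti, and Silva (2026) use linearization to show that gradient descent generically follows the slowest eigendirection. They assume a nonsingular Hessian with simple spectrum, which rotational invariance excludes here. In Theorem 2, the Lipschitz graph is borrowed from stable manifold theory, and the pulling back of null sets follows Lee, Simchowitz, Jordan, and Recht (2016).

## 2. Notation and Terminology

We are given symmetric non-negative weights $w_{ij}$ and dissimilarities $\delta_{ij}$ for $n$ objects, with $\sum_{i<j}w_{ij}\delta_{ij}^2=1$. A *configuration* is a column-centered $n\times p$ matrix $X$ with rows $x_i$ and distances $d_{ij}(X)=|x_i-x_j|$. With $e_i$ the unit vectors, let
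$$A_{ij}=(e_i-e_j)(e_i-e_j)',\qquad V=\sum_{i<j}w_{ij}A_{ij}.$$
As usual, $V$ is assumed to have rank $n-1$. The configurations then form a Euclidean space $H$ of dimension $N=(n-1)p$, with inner product $\langle X,Y\rangle=\operatorname{tr}X'VY$ and norm $\|X\|$. "Almost every" and "null" refer to Lebesgue measure on $H$.

The loss function is
$$\sigma(X)=\sum_{i<j}w_{ij}(\delta_{ij}-d_{ij}(X))^2=1-2\rho(X)+\|X\|^2,$$
where $\rho(X)=\sum_{i<j}w_{ij}\delta_{ij}d_{ij}(X)$. The *Guttman transform* is
$$\Gamma(X)=V^+\sum_{i<j,\ d_{ij}(X)>0}\frac{w_{ij}\delta_{ij}}{d_{ij}(X)}A_{ij}X. \tag{1}$$
The algorithm is $X_{k+1}=\Gamma(X_k)$, and $\varepsilon_k=\|X_{k+1}-X_k\|$. Throughout, a ratio $0/0$ is read as zero.

A configuration is *stationary* if $\Gamma(X)=X$. It is *usable* if $d_{ij}(X)>0$ whenever $w_{ij}\delta_{ij}>0$. A *rotation* of $X$ is a matrix $XK$ with $K$ orthogonal. Rotations preserve the norm, and (1) shows that
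$$\Gamma(sXK)=\Gamma(X)K\qquad(s>0,\ K\text{ orthogonal}). \tag{2}$$

## 3. Derivatives of the Guttman Transform

On the open set of usable configurations $\rho$ is smooth, and (1) is its gradient for our inner product. Write $\Gamma_X$ for the derivative of $\Gamma$ at a usable $X$. We need three facts about it, of which the first two are in de Leeuw (1988).

*Result 1.* $\Gamma_X$ is self-adjoint and positive semidefinite, and $\Gamma_XX=0$. Indeed, $\Gamma_X$ is the Hessian of $\rho$, and differentiating each distance twice gives
$$\langle Y,\Gamma_XY\rangle=\sum_{i<j,\ w_{ij}\delta_{ij}>0}\frac{w_{ij}\delta_{ij}}{d_{ij}(X)}\,|P_{ij}(y_i-y_j)|^2, \tag{3}$$
where $P_{ij}$ projects on the orthogonal complement of $x_i-x_j$.

*Result 2.* If $X$ is also stationary and $S$ is antisymmetric, then $\Gamma_X(XS)=XS$. To see this, differentiate $\Gamma(X\exp(sS))=X\exp(sS)$ at $s=0$.

*Result 3.* Let $X_*$ be usable and $J=\Gamma_{X_*}$. There are $b,C>0$ such that, for all $X$ and $Y$ within distance $b$ of $X_*$,
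$$\|\Gamma(X)-\Gamma(Y)-J(X-Y)\|\le C\big(\|X-X_*\|+\|Y-X_*\|\big)\|X-Y\|. \tag{4}$$
This follows by integrating the Lipschitz bound $\|\Gamma_U-J\|\le C\|U-X_*\|$ along the segment from $Y$ to $X$.

A usable stationary $X_*$ is an *isolated local minimum* if $J$ has exactly $m=p(p-1)/2$ unit eigenvalues, with the matrices $X_*S$ of Result 2 as their eigenspace, and all other eigenvalues are less than one. The largest of these other eigenvalues is the *level* $\kappa$.

This is de Leeuw's definition. We have only made explicit his identification of the unit eigenvalues with the rotations (his Result 5), which is automatic when $X_*$ has rank at least $p-1$. By the spectral theorem,
$$\|JZ\|\le\kappa\|Z\|\quad\text{if $Z$ is orthogonal to all }X_*S. \tag{5}$$

## 4. A Small Example

We use the data of de Leeuw (1988, Section 6), with $n=4$, $p=2$, unit weights, and all dissimilarities equal to $\delta=1/\sqrt6$. By (1), the rectangle with corners $(\pm\alpha,\pm\beta)$, where $\alpha,\beta>0$, is mapped to another such rectangle. Its corner $z=(\alpha,\beta)$ moves according to
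$$z_{k+1}=\frac{\delta}{4}\Big((1,1)+\frac{z_k}{|z_k|}\Big). \tag{6}$$
The fixed point is a square $X_*$.

Number the corners cyclically. The form (3) is diagonalized by $X_*$, $X_*S$, $X_*\operatorname{diag}(1,-1)$, $X_*$ with its columns interchanged, and the two-dimensional space of matrices with rows $(-1)^iv$. The corresponding eigenvalues are $0$, $1$, $\sqrt2-1$, and $2-\sqrt2$ three times. These agree with de Leeuw's numerical values. So the square is an isolated local minimum of level $\kappa=2-\sqrt2$.

Now start from any rectangle that is not a square, and let $\theta_k$ be the signed angle from $(1,1)$ to $z_k$. From (6),
$$\tan\theta_{k+1}=\frac{\sin\theta_k}{\sqrt2+\cos\theta_k},\qquad \varepsilon_{k+1}=2\delta\,\Big|\sin\frac{\theta_{k+1}-\theta_k}{2}\Big|.$$
Hence $\theta_k$ never vanishes, $\theta_k\to0$, and $\theta_{k+1}/\theta_k\to\sqrt2-1$. The iterates converge to the square, but
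$$\varepsilon_{k+1}/\varepsilon_k\to\sqrt2-1<\kappa .$$
Thus the 1988 statement fails for starts arbitrarily close to the minimum.

## 5. Rate of Convergence

We begin with a lemma on sequences that nearly follow the power method.

**Lemma 1:** *Let $J$ be self-adjoint and positive semidefinite on $H$. Suppose that $\|Z_{k+1}-JZ_k\|\le a_k\|Z_k\|$, with $a_k\ge0$ and $a=\sum a_k<\infty$. Then $r_k=\|Z_{k+1}\|/\|Z_k\|$ converges to a limit $r$, which is zero or an eigenvalue of $J$. Moreover, $r_0\le r+2a$.*

*Proof:* Put $R_k=Z_{k+1}-JZ_k$. Because $J$ is self-adjoint,
$$\|Z_{k+1}\|^2=\langle Z_k,Z_{k+2}\rangle-\langle Z_k,R_{k+1}\rangle+\langle R_k,Z_{k+1}\rangle .$$
Apply Cauchy-Schwarz and divide by $\|Z_k\|\|Z_{k+1}\|$. This gives
$$r_k\le r_{k+1}+a_k+a_{k+1},$$
which is also true, trivially, if $r_k=0$. So $r_k+\sum_{j<k}(a_j+a_{j+1})$ is nondecreasing. It is bounded, because $r_k\le\|J\|+a_k$. Hence $r_k$ has a limit $r$, and $r_0\le r+2a$.

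If $r>0$, let $U$ be an accumulation point of $Z_k/\|Z_k\|$. Since $a_k\to0$, we have $\|JU\|=r$ and $\|J^2U\|=r^2$. Therefore $\|J^2U-r^2U\|^2=r^4-2r^4+r^4=0$. As $J+rI$ is invertible, $JU=rU$.
Q.E.D.

**Theorem 1:** *Suppose $X_k$ has an accumulation point $X_*$ that is an isolated local minimum of level $\kappa$. Then:*

*(a) $X_k\to X_*$, and $\|X_k-X_*\|$ and $\varepsilon_k$ are $O(q^k)$ for every $q>\kappa$;*

*(b) $\varepsilon_{k+1}/\varepsilon_k$ converges to an eigenvalue $\tau\le\kappa$ of $J=\Gamma_{X_*}$.*

*Proof:* Let $h(X)$ be the distance from $X$ to the nearest rotation of $X_*$. Fix $q\in(\kappa,1)$, and take $0<t\le b$ with $\kappa+Ct\le q$. We claim that $h(X)\le t$ implies
$$h(\Gamma(X))\le q\,h(X),\qquad\|\Gamma(X)-X\|\le2h(X). \tag{7}$$
By (2) we may rotate $X$ so that $h(X)=\|X-X_*\|$. Then $\|X-X_*\exp(sS)\|^2$ is smallest at $s=0$, so $X-X_*$ is orthogonal to every $X_*S$. Now (4) and (5) give $\|\Gamma(X)-X_*\|\le q\,h(X)$, and (7) follows. Consequently, any sequence with $h(X_0)\le t$ converges to a rotation $X_\infty$ of $X_*$, with
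$$\varepsilon_k\le2tq^k,\qquad\|X_k-X_\infty\|\le\frac{2tq^k}{1-q}. \tag{8}$$
This applies to a tail of the given sequence, whose limit must be its accumulation point $X_*$. We have proved (a).

For (b), let $Z_k=X_{k+1}-X_k$. By (4), a tail of this sequence satisfies the hypothesis of Lemma 1 with $a_k=C(\|X_{k+1}-X_*\|+\|X_k-X_*\|)$, which is summable by (a). So the ratio has a limit $\tau$. It is an eigenvalue of $J$, since zero is one by Result 1. Finally, $\tau=\lim\varepsilon_k^{1/k}\le\kappa$ by (a).
Q.E.D.

Theorem 1 does not say which eigenvalue occurs. By Section 4, that depends on the start.

## 6. Exceptional Starting Configurations

**Theorem 2:** *(a) Every isolated local minimum of level $\kappa$ has a neighborhood in which almost every start gives $\varepsilon_{k+1}/\varepsilon_k\to\kappa$.*

*(b) Suppose $w_{ij}\delta_{ij}>0$ for all $i\ne j$. Then the following holds for almost every $X_0\in H$: if $X_k$ has an accumulation point that is an isolated local minimum of level $\kappa$, then $\varepsilon_{k+1}/\varepsilon_k\to\kappa$.*

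*Proof:* Fix an isolated local minimum $X_*$. If $\kappa=0$, Theorem 1 already gives $\tau=\kappa$. So assume $\kappa>0$, which by (3) forces $p\ge2$. Let $\kappa'$ be the largest eigenvalue of $J$ below $\kappa$.

Take $q$ and $t$ as in the previous proof, and put $a=4Ct/(1-q)^2$. Decrease $t$ until $2t/(1-q)\le b$ and $\mu=\kappa'+3a<\kappa$. Let $\mathcal U=\{X: h(X)<t\}$.

Call a start *exceptional* if its iterates converge to a rotation of $X_*$ with $\tau\neq\kappa$. By (2) and Theorem 1, this means $\tau\le\kappa'$. Let $E$ be the set of exceptional starts in $\mathcal U$. For (a) we must show that $E$ is null.

Let $F\subset E$ consist of the starts whose limit is $X_*$ itself. Then $E$ consists of the rotations of the members of $F$. Take $X_0,Y_0\in F$, with iterates $X_k,Y_k$, and put $Z_k=X_k-Y_k$. By (4) and (8), Lemma 1 applies with $a_k=4Ctq^k/(1-q)$, whose sum is $a$. The steps of both sequences are $O(s^k)$ for every $s\in(\kappa',1)$. Since the two sequences have the same limit, $\|Z_k\|=O(s^k)$ as well. Hence $r\le\kappa'$, and
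$$\|JZ_0\|\le(r_0+a_0)\|Z_0\|\le\mu\|Z_0\|.$$

Let $P$ be the orthogonal projection on the span of the eigenvectors with eigenvalue at least $\kappa$. Its rank is at least $m+1$. Since $\kappa\|PZ_0\|\le\|JZ_0\|$, we obtain
$$\|(I-P)(X_0-Y_0)\|\ge(1-\mu/\kappa)\|X_0-Y_0\|.$$
Thus $I-P$ has a Lipschitz inverse on its image of $F$, and $F$ is a Lipschitz image of a bounded subset of $\mathbb R^{N-m-1}$. The orthogonal matrices form a compact manifold of dimension $m$. So $E$ is a finite union of Lipschitz images of subsets of $\mathbb R^{N-1}$, and is null. This proves (a).

For (b), note from (7) that the only stationary points in $\mathcal U$ are the rotations of $X_*$. So, up to rotation, there are at most countably many isolated local minima. It therefore suffices to show that all exceptional starts for our fixed $X_*$ form a null set.

Define $G(X)=\|X\|\,\Gamma(X)$. If $X_0$ is exceptional, then $X_k\in E$ for large $k$, and by (2) the iterate $G^k(X_0)$ is a positive multiple of $X_k$. Positive multiples of exceptional starts are exceptional, and $\mathcal U$ is open. Hence $G^k(X_0)$ lies in the null set $\bigcup sE$, where $s$ runs over the positive rationals. It remains to show that preimages of null sets under $G$ are null. By the inverse function theorem, it is enough that the derivative of $G$ be nonsingular on an open set of full measure.

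We use the set of $X$ whose points are distinct, with no three collinear. Suppose the derivative at such an $X$ annihilates $Y$, so that
$$\|X\|\,\Gamma_XY+\frac{\langle X,Y\rangle}{\|X\|}\,\Gamma(X)=0.$$
Take the inner product with $X$. Since $\Gamma_XX=0$ and $\langle X,\Gamma(X)\rangle=\rho(X)>0$, we find $\langle X,Y\rangle=0$, and then $\Gamma_XY=0$. By (3) and the positivity assumption, $y_i-y_j=c_{ij}(x_i-x_j)$ for all $i\ne j$ and suitable scalars $c_{ij}$. Summing around a triangle, which is nondegenerate, shows that its three scalars are equal. So all $c_{ij}$ are equal and $Y$ is a multiple of $X$. Because $\langle X,Y\rangle=0$, we conclude that $Y=0$.
Q.E.D.

## 7. Summary and Conclusions

A sequence that accumulates at an isolated local minimum converges to it, and its ratio of step lengths converges to an eigenvalue not exceeding the level. The proof needs only that the error from the nearest rotation is orthogonal to the rotational directions, and that the derivative of the Guttman transform is self-adjoint and positive semidefinite.

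The rectangles of Section 4 show that the limit can be smaller than the level. For arbitrary data, such starts form a null set near the minimum. For positive weights and dissimilarities they form a null set in the whole space, so de Leeuw's theorem holds with probability one for a start drawn from any density. We have not proved this last, global statement when some weights or dissimilarities are zero.
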